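# From prediction error to $H_2$ error for bilinear systems with non-binary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction error minimization (PEM) controls the error of a model on inputs resembling the training input, whereas the $H_2$ distance between Markov parameters does not depend on that input. For bilinear systems with inputs in $[-1,1]$, Petreczky et al. (2026) pass from the first quantity to the second under a uniform excitation condition. We show that this condition holds only for inputs with values $\pm1$, and we determine what replaces it otherwise. Let $s$ be the smallest input variance, $\tau$ a bound on the mean-square decay rate, and $\nu$ the number of state equations containing the input. For large sample size $N$, the minimax squared $H_2$ error is
$$\frac1N\left(\frac{1-s\tau}{\sqrt s\,(1-\tau)}\right)^{4\nu}$$
up to factors polynomial in the order. PEM attains this without minimality or identifiability assumptions, and no feedback experiment of amplitude $\sqrt s$ improves the exponent. The main tool is a Bernstein–Walsh inequality for generalized Gramians.

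## 1. Introduction

A model is often identified with a gentle input and then used over the whole input range. For a linear system, this changes the error by a factor independent of the order. A bilinear system responds to products of past inputs, and a gentle input excites long products only weakly. Small prediction error therefore need not mean that the system has been recovered.

Petreczky et al. (2026, Corollary 6.2) bound the squared $H_2$ error of PEM by $O(\ln N/(m_y\sqrt N))$. Here $m_y$ is a lower bound on the Gram matrices of the bilinear regressors, uniform in their length. We ask which inputs have $m_y>0$, and how much data the remaining inputs need.

**Contribution.** We first show that $m_y>0$ exactly when every input channel is $\pm1$-valued. In particular, $m_y=0$ for the uniform distribution on $[-1,1]$. Finite order nevertheless restores a linear inequality between excess prediction error and squared $H_2$ error, and we find the exact exponential growth of its constant. We then prove a $1/N$ bound for PEM, with no logarithmic factor or burn-in time, and a minimax lower bound with the same exponential constant. The Gramian inequalities are proved in Section 5 and the probabilistic statements in the Appendix.

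**Related work.** Sattar et al. (2025, 2026) estimate finitely many Markov parameters of bilinear systems by regression, with bounds exponential in the regression horizon. Stamouli et al. (2024) obtain the rate $1/N$ for PEM after a burn-in time, assuming quadratic identifiability and a positive definite information matrix. Both assumptions fail for fully parametrized state-space models. Tsiamis and Pappas (2021) use weakly coupled chains to show that estimating the state matrix of a linear system can require exponentially many samples. Theorem 6.2(ii) uses a similar chain, but the optimal base of the exponential requires a different construction.

For scalar rational functions of one variable, Theorem 5.2 is an $H_2$ form of the classical Bernstein–Walsh estimate; see Walsh (1969), and Baranov and Zarouf (2013) for related inequalities. Jury et al. (2020) characterize the noncommutative rational series with finite $H_2$ norm. The spectral method of Szehr et al. (2013) costs one Blaschke factor per root of the minimal polynomial. For a map on $\nu\times\nu$ matrices there can be of order $\nu^2$ such roots, while our exponent is linear in $\nu$.

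Our proof uses parallel sums (Anderson and Duffin, 1969), their behaviour under positive maps (Ando, 1979), and interpolation of quadratic forms by Pick functions (Donoghue, 1967). The step that appears to be new is to choose a Pick function that grows only near the eigenvalues of a Lyapunov matrix. The analysis of PEM uses the conditional excitation idea of Simchowitz et al. (2018) and the offset method of Liang et al. (2015) and Ziemann and Tu (2022).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{spr}$ for the spectral radius. The set of words over $\Sigma=\{0,\dots,d\}$ is $\Sigma^*$, and $\Sigma^+$ omits the empty word. For $w=w_1\cdots w_k$, put $|w|=k$ and $A_w=A_{w_k}\cdots A_{w_1}$. Empty products are identities.

## 2. Problem Formulation

The input $u(t)\in[-1,1]^d$, $t\in\mathbb Z$, is i.i.d., with zero mean and uncorrelated components of variances $s_i>0$. Put $u_0\equiv1$, $s_0=1$, $s=\min_i s_i$ and $s_w=s_{w_1}\cdots s_{w_k}$. The output is $y(t)\in\mathbb R^p$.

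A parameter $\theta=(\{A_i,K_i\}_{i\in\Sigma},C)$ of order $n$ defines the predictor
$$x(t+1)=\sum_{i\in\Sigma}u_i(t)\bigl(A_ix(t)+K_iy(t)\bigr),\qquad \hat y(t)=Cx(t),\qquad x(t)\in\mathbb R^n .$$
Its Markov parameters are $M_\theta(qw)=CA_wK_q$ for $q\in\Sigma$, $w\in\Sigma^*$, with value zero at the empty word. Any series $S:\Sigma^*\to\mathbb R^{p\times p}$ acts on signals by
$$S[v](t)=\sum_wS(w)\,u_w(t)\,v(t-|w|),\qquad u_w(t)=u_{w_1}(t-k)\cdots u_{w_k}(t-1).$$
Let $y^0$ equal $y$ for $t\ge0$ and zero for $t<0$. The true and empirical losses are
$$\mathcal L(\theta)=\mathbb E\|y(t)-M_\theta[y](t)\|^2,\qquad \hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\|y(t)-M_\theta[y^0](t)\|^2 .$$
PEM returns a global minimizer $\hat\theta_N$ of $\hat{\mathcal L}_N$ over a set $\Theta$. Its error is measured in the norm $\|S\|_{H_2}^2=\sum_w\|S(w)\|_F^2$.

The constant $m_y$ is the largest number such that
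$$\mathbb E\|S[y](t)\|^2\ge m_y\|S\|_{H_2}^2\tag{1}$$
for all finitely supported $S$ on $\Sigma^+$. For identification, (1) is needed only when $S$ is the difference of two models. We seek the best constant for such $S$ and the smallest achievable $H_2$ error.

## 3. Class of Dynamical Systems

We use two more norms,
$$\|S\|_u^2=\sum_ws_w\|S(w)\|_F^2,\qquad \|S\|_1=\sum_w\|S(w)\|.$$
Composition of filters corresponds to the product $(ST)(z)=\sum_{z=vw}S(w)T(v)$. Let $S_{\le m}$ be the restriction of $S$ to words of length at most $m\le\infty$. The triangle inequality in $v$, together with $s_v\le1$, gives
$$\|(ST)_{\le m}\|_u\le\|S_{\le m}\|_u\|T\|_1.\tag{2}$$

**Definition 3.1.** For $0<\tau<1$, the class $\mathcal R(n,\nu,\tau)$ consists of the series $M_\theta$ with $\theta$ of order $n$ such that
$$\operatorname{spr}(\Phi)\le\tau^2,\qquad \operatorname{rank}[A_1\ \cdots\ A_d\ \ K_1\ \cdots\ K_d]\le\nu,$$
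where $\Phi(X)=\sum_{i\in\Sigma}A_iXA_i^T$ acts on symmetric matrices.

The rank condition says that, in a suitable basis, the input appears in at most $\nu$ state equations. It is void for $\nu=n$ and describes LTI systems for $\nu=0$.

We repeatedly use the following fact about a linear map $\Phi$ that preserves positive semidefiniteness:
$$\operatorname{spr}(\Phi)<t^2\ \Longrightarrow\ \exists P\succ0:\ \Phi(P)\preceq t^2P\ \Longrightarrow\ \operatorname{spr}(\Phi)\le t^2.\tag{3}$$
For the first implication take $P=\sum_kt^{-2k}\Phi^k(I)$, and for the second iterate the inequality. Block-diagonal realizations and (3) show that a difference of two elements of $\mathcal R(n,\nu,\tau)$ lies in $\mathcal R(2n,2\nu,\tau)$.

## 4. Assumptions on Data and Predictors

Fix $L>0$ and $\tau>0$ with $\hat\tau:=\tau\sqrt{1+d}<1$. Let $\Theta_{n,\nu}(L)$ be the set of parameters of order $n$ that satisfy the rank condition and
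$$\sum_iA_i^TA_i\preceq\tau^2I,\qquad \|C\|\le1,\qquad \sum_i\|K_i\|_F\le L.$$
For these parameters $M_\theta\in\mathcal R(n,\nu,\tau)$, by (3) applied to the adjoint of $\Phi$. Iteration and Cauchy–Schwarz give
$$\sum_{|w|=k}\|M_\theta(w)\|_F^2\le L^2\tau^{2k-2},\qquad \sum_{|w|=k}\|M_\theta(w)\|\le L\hat\tau^{k-1}.\tag{4}$$
Hence $\|M_\theta\|_1\le L_1:=L/(1-\hat\tau)$.

**Assumption 4.1 (Parameterisation).** The set $\Theta\subseteq\Theta_{n,\nu}(L)$ is compact and contains $\theta_{\rm true}$. We write $M=M_{\theta_{\rm true}}$.

**Assumption 4.2 (Data generator).** The noise $e(t)$ is i.i.d., centered and independent of $u$, with $\|e(t)\|\le1$ and covariance $\Lambda\succeq\lambda I\succ0$. The formal inverse $G=(I-M)^{-1}$ satisfies $\|G\|_1\le B$, and $y=G[e]$.

Thus $y=M[y]+e$ and $\|y(t)\|\le B$. After rescaling and a change of basis, this covers the bilinear setting of Petreczky et al. (2026) with nondegenerate noise and input. Their stability condition on the generator gives $\|G\|_1<\infty$.

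Let $\mathcal F_t$ be generated by $u(j),e(j)$ for $j\le t$, and put $\mu=\lambda/(1+L_1)^2$.

**Lemma 4.1 (Excitation).** Under these assumptions, let $S$ be supported on $\Sigma^+$ with $\|S\|_1<\infty$. Then
$$\mu\|S\|_u^2\le\mathbb E\|S[y](t)\|^2\le B^2\|S\|_u^2,\tag{5}$$
and, for $t\ge m\ge1$,
$$\mathbb E\bigl[\|S[y^0](t)\|^2\mid\mathcal F_{t-m-1}\bigr]\ge\mu\|S_{\le m}\|_u^2.\tag{6}$$

**Corollary 4.1.** We have $m_y>0$ if and only if $u(t)\in\{-1,1\}^d$ almost surely.

*Proof.* The input is $\pm1$-valued exactly when $s=1$, and then (5) gives $m_y\ge\mu$. If $s_i<1$, a series supported on the word $i^k$ gives $m_y\le B^2s_i^k$ for every $k$. ∎

## 5. Main result

For $0<s\le1$ and $0<\tau<1$, define
$$g=g(s,\tau)=\frac{1-s\tau}{\sqrt s\,(1-\tau)}.$$

**Theorem 5.1 (Gramian inequality).** Let $\Psi(X)=\sum_jZ_jXZ_j^T$ be a finite or convergent sum acting on symmetric $\nu\times\nu$ matrices, with $\operatorname{spr}(\Psi)\le\tau^2$. For every $W\succeq0$,
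$$\sum_{k\ge0}\Psi^k(W)\ \preceq\ g^{2\nu}\sum_{k\ge0}s^{k+1}\Psi^k(W).\tag{7}$$

*Proof.* By continuity, we may assume $s<1$, $W\succ0$ and $\operatorname{spr}(\Psi)<\tau^2$. After a change of basis, the sum on the right of (7) is $I$. Put $\Omega=s\Psi$, $r=\sqrt s$ and $q=r\tau$. Then
$$\Omega(I)+sW=I,\qquad \Omega(P)\preceq q^2P\tag{8}$$
for some $P\succ0$, by (3). The condition number of $P$ is uncontrolled, so we replace $P$ by a suitable function of it.

Note that $g=(1-rq)/(r-q)>1$ and $(1+qg)/(g+q)=r$. Let $p_1,\dots,p_\nu$ be the eigenvalues of $P$, and write
$$J=\bigcup_{j=1}^\nu[qp_j/g,\ qp_jg]$$
as a union of disjoint closed intervals $[a_l,b_l]$. For $x\ge0$, define
$$f(x)=\prod_l\frac{1+x/a_l}{1+x/b_l}=\exp\int_J\Bigl(\frac1\xi-\frac1{\xi+x}\Bigr)d\xi .$$
We need three properties of $f$.

First, $\int_Jd\xi/\xi\le2\nu\ln g$, so $1\le f\le g^{2\nu}$.

Second, the integrand below is positive, so we may keep only the $j$th of the intervals defining $J$:
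$$\ln\frac{f(p_j)}{f(q^2p_j)}=\int_J\Bigl(\frac1{\xi+q^2p_j}-\frac1{\xi+p_j}\Bigr)d\xi\ge\ln\frac{(qg+q^2)(q/g+1)}{(q/g+q^2)(qg+1)}=2\ln\frac{g+q}{1+qg}=\ln\frac1s.$$
Therefore
$$f(q^2P)\preceq sf(P).\tag{9}$$

Third, the residue of $f$ at $-b_l$ has the sign of $(a_l-b_l)\prod_{k\ne l}\frac{a_k-b_l}{b_k-b_l}$. This is negative because the intervals are disjoint. Since $f(0)=1$ and $f$ is bounded at infinity,
$$f=1+\sum_lc_lh_l,\qquad h_l(x)=\frac x{x+b_l},\qquad c_l>0 .$$

Diagonalizing $P$ gives the parallel-sum formula
$$v^Th_l(P)v=\min_{v_1+v_2=v}\bigl(v_1^TPv_1/b_l+v_2^Tv_2\bigr).$$
Apply it to each vector $rZ_j^Tv=rZ_j^Tv_1+rZ_j^Tv_2$, sum over $j$, and use (8). For every splitting $v=v_1+v_2$, this yields
$$v^T\Omega(h_l(P))v\le v_1^T\Omega(P)v_1/b_l+v_2^T\Omega(I)v_2\le v_1^T(q^2P)v_1/b_l+v_2^Tv_2 .$$
Minimizing over the splitting gives $\Omega(h_l(P))\preceq h_l(q^2P)$.

Set $R=f(P)$. By (8) and (9),
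$$\Omega(R)+sW=I+\sum_lc_l\Omega(h_l(P))\preceq f(q^2P)\preceq sR.$$
Hence $\Psi(R)+W\preceq R$. Iterating gives $\sum_k\Psi^k(W)\preceq R\preceq g^{2\nu}I$. ∎

**Remark 5.1.** The two sides of (7) agree at $s=1$. If $\Psi(I)\preceq I$, differentiating there with $W=I-\Psi(I)$ gives
$$\sum_{k\ge0}\Psi^k(I)\preceq\nu\,\frac{1+\tau}{1-\tau}\,I.$$
So the transient energy of a mean-square contractive system is at most linear in its dimension, for a given decay rate.

**Theorem 5.2 (Comparison of norms).** Every $S\in\mathcal R(n,\nu,\tau)$ satisfies
$$\|S\|_{H_2}^2\le g^{2\nu}\|S\|_u^2.$$
For $1\le\nu\le n$, some nonzero $S$ in this class satisfies $\|S\|_{H_2}^2\ge\dfrac{g^{2\nu-1}}{9\sqrt\nu}\|S\|_u^2$.

*Proof.* Put $\Phi_0(X)=A_0XA_0^T$, $\Phi_1=\Phi-\Phi_0$, $T=\sum_k\Phi_0^k$ and $\Psi=\Phi_1T$. For $t\in(\tau,1)$, choose $P$ as in (3). Then the series $T$ converges, $Y=P-\Phi_0(P)\succ0$, and
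$$\Psi(Y)=\Phi_1(P)\preceq t^2P-\Phi_0(P)\preceq t^2Y.$$
Thus $\operatorname{spr}(\Psi)\le\tau^2$.

Let $\#w$ count the nonzero letters of $w$. For $0<a\le1$, set
$$P_a=\sum_{q\in\Sigma,\,w\in\Sigma^*}a^{\#(qw)}A_wK_qK_q^TA_w^T.$$
With $W_0=K_0K_0^T$ and $W_1=\sum_{i\ge1}K_iK_i^T$, we have
$$P_a=\Phi_0(P_a)+W_0+X_a,\qquad X_a:=a\bigl(\Phi_1(P_a)+W_1\bigr).$$
Consequently $P_a=T(W_0+X_a)$ and $X_a=\sum_ka^{k+1}\Psi^k(W)$, where $W=\Psi(W_0)+W_1$.

The map $\Psi$ has the form required in Theorem 5.1, with matrices $A_iA_0^k$ for $i\ge1$, $k\ge0$. Their ranges and the range of $W$ lie in one subspace of dimension at most $\nu$. Applying Theorem 5.1 on that subspace gives $X_1\preceq g^{2\nu}X_s$, and hence $P_1\preceq g^{2\nu}P_s$. The upper bound follows from $\|S\|_{H_2}^2=\operatorname{tr}CP_1C^T$ and $\|S\|_u^2\ge\operatorname{tr}CP_sC^T$.

For sharpness, fix $i\ge1$ with $s_i=s$. We identify a function $\sum_{k\ge1}c_kz^k$ with the series whose only nonzero entries are $S(i^k)_{11}=c_k$. Its $H_2$ norm and its $u$-norm are the root mean squares of the function on $|z|=1$ and $|z|=\sqrt s$. Consider
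$$F_k(z)=\frac z{1-\tau z}\left(\frac{z-s\tau}{\sqrt s\,(1-\tau z)}\right)^{k-1}.$$
A companion realization has order $k$ and the single eigenvalue $\tau$. Padding it with zeros shows that $F_\nu\in\mathcal R(n,\nu,\tau)$. The bracket has modulus one on $|z|=\sqrt s$, so
$$\|F_k\|_u^2=\frac s{1-s\tau^2},\qquad \sup_{|z|=\sqrt s}|F_k|\le\frac1{1-\tau}.\tag{10}$$
On the arc $|z|=1$, $|\arg z|\le(1-\tau)/\sqrt k$, we have $|1-\tau z|^2\le(1-\tau)^2(1+1/k)$ and $|z-s\tau|\ge1-s\tau$. Integrating over this arc gives
$$\|F_k\|_{H_2}^2>\frac{g^{2k-2}}{9(1-\tau)\sqrt k}.\tag{11}$$
The claim follows because $(1-s\tau^2)/(s(1-\tau))\ge g$. ∎

**Corollary 5.1 (From excess risk to $H_2$ error).** Under Assumptions 4.1 and 4.2, every $\theta\in\Theta$ satisfies
$$\mathcal L(\theta)-\mathcal L(\theta_{\rm true})\ge\mu\,g^{-4\nu}\,\|M_\theta-M\|_{H_2}^2.$$

*Proof.* Since $e(t)$ is centered and independent of $\mathcal F_{t-1}$, the left side equals $\mathbb E\|(M_\theta-M)[y](t)\|^2$. Apply (5) and Theorem 5.2 to $M_\theta-M\in\mathcal R(2n,2\nu,\tau)$. ∎

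Any oracle inequality therefore gives an $H_2$ bound, with $\mu g^{-4\nu}$ in place of $m_y$. The exponential factor disappears for binary inputs ($g=1$) and for LTI systems ($\nu=0$).

## 6. Bounds for parameter estimation using the $H_2$ norm

From now on, $c$ and $\kappa$ denote positive constants that may change between occurrences. They depend only on $d,p,\tau,L,B,\lambda$ and a positive lower bound on $s$. Put
$$\alpha=\frac{\ln\tau^2}{\ln(s\tau^2)}\in(0,1].$$

### 6.1 Upper bound for PEM

Theorem 5.1 also controls the local size of the model class, even near non-minimal systems.

**Lemma 6.1 (Localization).** There is an integer $1\le m\le\kappa n$ with the following property. Let $\mathcal D\subseteq\mathcal R(2n,2n,\tau)$ satisfy $\|S\|_u=\rho>0$ for all $S\in\mathcal D$. Then:

1. $\|S_{\le m}\|_u\ge\rho/2$ for all $S\in\mathcal D$.
2. For $0<\epsilon\le1$, the set $\mathcal D$ contains an $\epsilon\rho$-net in $\|\cdot\|_1$ with log-cardinality at most $\kappa n^2(n+\ln(1/\epsilon))$.

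**Theorem 6.1 ($H_2$ estimation error).** Let Assumptions 4.1 and 4.2 hold. For $N\ge1$ and $\delta\in(0,1)$, put
$$\varepsilon_N(\delta)=\frac{n\,(n^3+\ln(1/\delta))}N.$$
With probability at least $1-\delta$, we have $\|M_{\hat\theta_N}-M\|_u^2\le\kappa\varepsilon_N(\delta)$ and
$$\|M_{\hat\theta_N}-M\|_{H_2}^2\le\kappa\min\bigl\{g^{4\nu}\varepsilon_N(\delta),\ \varepsilon_N(\delta)^\alpha\bigr\}.$$
The same holds if the generator starts at rest, that is, if $e(t)$ is set to zero for $t<0$.

### 6.2 Lower bound for all estimators

Let $p=1$, $1\le\nu\le n$ and $B\ge2$, and let the noise have density $\cos^2(\pi x/2)$ on $[-1,1]$. Set
$$L_0=\min\Bigl\{L,\ \frac{(1-\hat\tau)^2}{40\sqrt{1+d}}\Bigr\}.$$
By (4), every $\theta\in\Theta_{n,\nu}(L_0)$ satisfies
$$\sum_w|w|\,|M_\theta(w)|\le1/40,\tag{12}$$
so $\|(I-M_\theta)^{-1}\|_1\le2$. These systems also meet the generator stability condition of Petreczky et al. (2026), since the block column of the matrices $A_i+K_iC$ has norm at most $\tau+L_0<(1+d)^{-1/2}$.

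We allow two kinds of experiment:

- **(a)** The stationary experiment of Assumption 4.2, with any input law as in Section 2.
- **(b)** The system starts at rest. The input $u(t)$ is any measurable function of $y(0),\dots,y(t)$ and an independent random seed, subject to $\|u(t)\|_\infty\le\sqrt s$.

**Theorem 6.2 (Minimax lower bound).** There is $N_0=N_0(\nu,s,\tau,d,L)$ with the following property. Take either experiment and any estimator $\hat M$ based on $(u(t),y(t))_{t=0}^{N-1}$. In each case below, some $\theta_{\rm true}\in\Theta_{n,\nu}(L_0)$ makes the inequality hold with probability at least $1/4$.

- **(i)** If $N\ge N_0$, then $\|\hat M-M\|_{H_2}^2\ge c\,g^{4\nu}/(\sqrt\nu\,N)$.
- **(ii)** If $N\le(s\tau^2)^{-\nu}$, then $\|\hat M-M\|_{H_2}^2\ge c\,N^{-\alpha}$.

Let $\mathcal E_N$ be the infimum of the squared $H_2$ errors that can be guaranteed with probability $4/5$ for all true systems in $\Theta_{n,\nu}(L)$ with $\|G\|_1\le B$. In case (b), the infimum also ranges over experiments. Theorem 6.1 applies to that case with independent inputs $\pm\sqrt s$, and we obtain the following.

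**Corollary 6.1.** In both cases, for $N\ge N_0$,
$$\frac c{\sqrt\nu}\,\frac{g^{4\nu}}N\ \le\ \mathcal E_N\ \le\ \kappa n^4\,\frac{g^{4\nu}}N.$$

**Remark 6.1.** For a single input uniform on $[-1,1]$ and $\tau=1/2$, we have $g^4=625/9$. Up to the polynomial factors, each further state equation containing the input multiplies the data needed at high accuracy by about $69$. More generally, $\ln g$ is comparable to $1-s$ when $s$ is bounded away from zero. For $\nu=n$, the constant of the $1/N$ rate is therefore polynomial in $n$ exactly when $1-s=O(\ln n/n)$.

## 7. Conclusions

Uniform excitation of all bilinear regressors requires a binary input. For other inputs, converting prediction error into squared $H_2$ error costs $g^{4\nu}$. PEM attains this exponential factor, and neither another estimator nor feedback within the amplitude limit can reduce it. We have not determined the best polynomial factor or quantified $N_0$, and we make no claim about the cost of computing the PEM minimizer.

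## Appendix A. Technical appendix

### Proof of Lemma 4.1

We have $S[y](t)=\sum_{k\ge1}H_k\,e(t-k)$, where $H_k=\sum_{|w|=k}(SG)(w)u_w(t)$. For words of equal length, $\mathbb E\,u_w(t)u_v(t)=s_w\mathbf 1_{w=v}$. Hence
$$\mathbb E\|H_k\|_F^2=\sum_{|w|=k}s_w\|(SG)(w)\|_F^2.$$
Conditioning on $u$ gives $\mathbb E\|S[y](t)\|^2=\sum_k\mathbb E\operatorname{tr}H_k\Lambda H_k^T$, which lies between $\lambda\|SG\|_u^2$ and $\|SG\|_u^2$. Applying (2) to $SG$ and to $S=(SG)(I-M)$ proves (5).

For $t\ge m$, the difference $S[y](t)-S[y^0](t)$ depends only on $u$ and on $e(j)$, $j<0$. Condition on $u$ and on $e(j)$, $j<t-m$. Then $S[y^0](t)$ is a constant plus $\sum_{k\le m}H_ke(t-k)$, so its conditional second moment is at least $\lambda\sum_{k\le m}\|H_k\|_F^2$. This sum is independent of $\mathcal F_{t-m-1}$. The left side of (6) is therefore at least $\lambda\|(SG)_{\le m}\|_u^2$, and (2) finishes the proof. ∎

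### Proof of Lemma 6.1

Fix $b\in(\sqrt{1+d},1/\tau)$ and put $\Gamma=g(s/b^2,b\tau)\le\kappa$. Take a realization of $S\in\mathcal D$, and let $W=\sum_qK_qK_q^T$ and $P=\sum_kb^{2k}\Phi^k(W)$. Theorem 5.1, applied to $b^2\Phi$ with parameters $(s/b^2,b\tau)$, gives
$$\operatorname{tr}CPC^T\le\Gamma^{4n}\sum_ws^{|w|}\|S(w)\|_F^2\le\Gamma^{4n}\rho^2.$$

The range of $P$ is invariant under the $A_i$ and contains the columns of the $K_i$. Restrict to this range, choose coordinates in which $P=I$, and pad with zeros to order $2n$. Since $P=b^2\Phi(P)+W$, the block rows $\mathbf A=[A_0\cdots A_d]$ and $\mathbf K=[K_0\cdots K_d]$ now satisfy
$$\|b\mathbf A\|\le1,\qquad\|\mathbf K\|\le1,\qquad\|C/(\Gamma^{2n}\rho)\|_F\le1.\tag{13}$$

The block row $(S(w))_{|w|=k}$ is the product of $C$, of $k-1$ factors of the form $I\otimes\mathbf A$, and of one factor $I\otimes\mathbf K$. Its Frobenius norm is at most $b^{1-k}\Gamma^{2n}\rho$. Thus $\|S-S_{\le m}\|_u\le\rho/2$ for a suitable $m\le\kappa n$, which proves part 1.

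Suppose each of the three normalized matrices in (13) moves by at most $\eta$ within its unit ball. The $k$th block row then moves by at most $(k+1)b^{1-k}\Gamma^{2n}\rho\eta$. By Cauchy–Schwarz, $S$ moves in $\|\cdot\|_1$ by at most
$$\sum_k(1+d)^{k/2}(k+1)b^{1-k}\,\Gamma^{2n}\rho\eta\le\kappa\Gamma^{2n}\rho\eta.$$
The product of the three balls has dimension at most $\kappa n^2$, so it has an $\eta$-net of size at most $(3/\eta)^{\kappa n^2}$. Take $\eta=c\epsilon\Gamma^{-2n}$. Moving the centers into $\mathcal D$ at most doubles the radius, which proves part 2. ∎

### Proof of Theorem 6.1

Write $x_S=S[y^0]$, $\langle v,v'\rangle_N=\frac1N\sum_{t=0}^{N-1}v(t)^Tv'(t)$ and $|v|_N^2=\langle v,v\rangle_N$. For $S$ supported on $\Sigma^+$, the vector $x_S(t)$ is $\mathcal F_{t-1}$-measurable and has norm at most $B\|S\|_1$. Put
$$\Delta=M_{\hat\theta_N}-M,\qquad \zeta=\frac{n^3+\ln(1/\delta)}N,\qquad \rho^2=\kappa_1n\zeta,$$
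where the large constant $\kappa_1$ is chosen last. We show that $\|\Delta\|_u<\rho$ with probability at least $1-\delta$. Let $m$ be as in Lemma 6.1. If $N<2m$, the claim follows from (4), so assume $N\ge2m$.

*Reduction to a sphere.* By (4), $y-x_M=e+r$ with $\|r(t)\|\le BL_1\hat\tau^t$. Optimality of $\hat\theta_N$ gives $|x_\Delta|_N^2\le2\langle x_\Delta,e+r\rangle_N$. This remains true when $\Delta$ is multiplied by a number in $[0,1]$. Define
$$\mathcal D=\{S=a(M_\theta-M):\ a\in[0,1],\ \theta\in\Theta,\ \|S\|_u=\rho\}.$$
On this set $\|S\|_1\le2L_1$. So if $\|\Delta\|_u\ge\rho$, some $S\in\mathcal D$ satisfies
$$|x_S|_N^2\le2\langle x_S,e\rangle_N+\kappa/N.\tag{14}$$
Put $\epsilon^2=\mu/(256B^2)$, and let $\mathcal N\subseteq\mathcal D$ be the $\epsilon\rho$-net of Lemma 6.1. Then $\ln|\mathcal N|\le\kappa n^3$. We prove three estimates, each of which fails with probability at most $\delta/3$.

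*Empirical excitation.* Fix $S'\in\mathcal N$ and set $\xi_t=\|x_{S'}(t)\|^2/(2BL_1)^2\in[0,1]$. By (6) and Lemma 6.1, for $t\ge m$,
$$\mathbb E[\xi_t\mid\mathcal F_{t-m-1}]\ge\beta:=\frac{\mu\rho^2}{4(2BL_1)^2}.$$
Since $\exp(-\xi)\le1-\xi/2$ on $[0,1]$, we get $\mathbb E[\exp(-\xi_t)\mid\mathcal F_{t-m-1}]\le\exp(-\beta/2)$. The variable $\xi_{t-m}$ is $\mathcal F_{t-m-1}$-measurable, so this bound can be iterated along each residue class modulo $m$. Hölder's inequality across the classes gives
$$\mathbb E\exp\Bigl(-\frac1m\sum_{t=m}^{N-1}\xi_t\Bigr)\le\exp\Bigl(-\frac{\beta N}{4m}\Bigr).$$
Hence $\sum_t\xi_t\le\beta N/8$ has probability at most $\exp(-\beta N/(8m))$. For large $\kappa_1$, a union bound yields
$$|x_{S'}|_N^2\ge\mu\rho^2/32\quad\text{for all }S'\in\mathcal N.\tag{15}$$

*Noise on the net.* Hoeffding's lemma gives $\mathbb E\exp(v^Te(t))\le\exp(\|v\|^2/2)$. Successive conditioning with $v=x_{S'}(t)/4$ shows that
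$$\mathbb E\exp\Bigl(\tfrac N8\bigl(2\langle x_{S'},e\rangle_N-\tfrac14|x_{S'}|_N^2\bigr)\Bigr)\le1.$$
Markov's inequality and a union bound give
$$2\langle x_{S'},e\rangle_N-\tfrac14|x_{S'}|_N^2\le\kappa\zeta\quad\text{for all }S'\in\mathcal N.\tag{16}$$

*Noise off the net.* The same conditioning shows that $S\mapsto\langle x_S,e\rangle_N$ has sub-Gaussian increments in the metric $B\|\cdot\|_1/\sqrt N$. We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). It states that, with probability at least $1-2\exp(-x^2)$, the oscillation of such a process is at most an absolute constant times
$$\int_0^\infty\sqrt{\ln\operatorname{cov}(\eta)}\,d\eta+x\cdot\operatorname{diam},$$
where $\operatorname{cov}$ and $\operatorname{diam}$ are the covering number and diameter of the index set.

Apply this to $\mathcal T=\{S-S':S,S'\in\mathcal D,\ \|S-S'\|_1\le\rho\}$. This set contains zero and has diameter at most $2\rho$ in $\|\cdot\|_1$. It obeys the entropy bound of Lemma 6.1 with a larger $\kappa$. Therefore
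$$\sup_{S\in\mathcal T}\langle x_S,e\rangle_N\le\kappa\rho\sqrt\zeta.\tag{17}$$

*Conclusion.* Suppose (15)–(17) hold and $S\in\mathcal D$ satisfies (14). Let $S'$ be a nearest point of $\mathcal N$. Then $|x_S|_N^2\ge\frac12|x_{S'}|_N^2-B^2\epsilon^2\rho^2$, and so
$$\frac{\mu\rho^2}{128}\le\frac14|x_{S'}|_N^2\le\frac{\mu\rho^2}{256}+\kappa\bigl(\zeta+\rho\sqrt\zeta\bigr).$$
Here $\kappa$ does not depend on $\kappa_1$, so this is impossible for large $\kappa_1$. Thus $\|\Delta\|_u^2\le\kappa_1\varepsilon_N(\delta)$.

Theorem 5.2 now gives the first $H_2$ bound. For the second, (4) implies $\|\Delta\|_{H_2}^2\le s^{-k}\|\Delta\|_u^2+\kappa\tau^{2k}$ for all $k\ge0$. If $\varepsilon_N(\delta)\le1$, take $k=\lfloor\ln\varepsilon_N(\delta)/\ln(s\tau^2)\rfloor$. Otherwise (4) alone suffices. Neither this argument nor the proof of (6) changes when $e(t)=0$ for $t<0$. ∎

### Proof of Theorem 6.2

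We identify series in one letter $i\ge1$ with functions, as in Theorem 5.2. In case (a), choose $i$ with $s_i=s$. Let $U_1,U_2$ be such series, realized in $\Theta_{n,\nu}(L_0)$, with
$$\sup_{|z|=\sqrt s}|U_1(z)-U_2(z)|\le\frac1{40\sqrt N}.\tag{18}$$
We claim that the two laws of the data have total variation distance at most $2/5$. The open balls of radius $\frac12\|U_1-U_2\|_{H_2}$ around $U_1$ and $U_2$ are disjoint. The claim therefore implies that, under one of the two laws, the estimation error is at least this radius with probability at least $3/10$.

*Proof of the claim.* Reveal additional information $\chi$. In case (a), it is the whole input together with $e(t)$, $t<0$. In case (b), it is the seed. Its law is the same under both hypotheses.

Define $D$ on $\mathbb R^N$ by $(Dv)(0)=0$ and $(Dv)(t)=u_i(t-1)v(t-1)$. Under hypothesis $j$,
$$y=\hat y_j+e,\qquad \hat y_j=U_j(D)y+r_j,$$
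where $r_j$ is the contribution of the outputs before time zero. It is a function of $\chi$ and vanishes in case (b). By (12) and $|y|\le2$, we have $\|r_j\|\le\sum_t|r_j(t)|\le1/20$.

Put $\psi(x)=\cos(\pi x/2)\mathbf 1_{|x|\le1}$ and $h=\hat y_1-\hat y_2$. Define a law $\mathbb P_*$ by drawing $\chi$ and then, successively, $y(t)$ from the density proportional to
$$\psi\bigl(y(t)-\hat y_1(t)\bigr)\,\psi\bigl(y(t)-\hat y_2(t)\bigr).$$
Under $\mathbb P_*$, the variables $\tilde e(t)=y(t)-(\hat y_1(t)+\hat y_2(t))/2$ are bounded by one and are symmetric given $\chi$ and the past. Induction using (12) gives $|y(t)|\le2$ and $|h(t)|\le1/10$.

Since $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/4$, the normalizing constant at time $t$ satisfies
$$a_t=1-\tfrac12\int\bigl(\psi(x)-\psi(x-h(t))\bigr)^2dx\ge1-\tfrac{\pi^2}8h(t)^2\ge\exp(-2h(t)^2).$$
The Hellinger affinity of the two laws of $(\chi,y)$ equals $\mathbb E_*\prod_ta_t$. By Jensen's inequality, it is at least $\exp(-2\mathbb E_*\|h\|^2)$.

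In case (b), $\|D\|\le\sqrt s$ on every trajectory. Von Neumann's inequality gives $\|U(D)\|\le\sup_{|z|=\sqrt s}|U(z)|$ for $U$ analytic near that closed disc. Hence (18) implies $\|h\|\le1/20$.

In case (a), let $\bar U$ and $\bar r$ be the averages over the two hypotheses, and put $H=(U_1-U_2)/(1-\bar U)=\sum_kH_kz^k$. Solving $y=\bar U(D)y+\bar r+\tilde e$ gives
$$h=H(D)\tilde e+H(D)\bar r+r_1-r_2.$$
By (12), $\|H(D)\|\le\sum_k|H_k|\le1$. Given $\chi$, the $\tilde e(t)$ are uncorrelated. Therefore, by (18) and Parseval's identity,
$$\mathbb E_*\|H(D)\tilde e\|^2\le N\sum_kH_k^2s^k\le N\sup_{|z|=\sqrt s}|H|^2\le1/400.$$
Minkowski's inequality gives $(\mathbb E_*\|h\|^2)^{1/2}\le\frac1{20}+\frac1{20}+\frac1{10}=\frac15$.

In both cases the affinity is at least $\exp(-2/25)$. The total variation distance is thus at most $(1-\exp(-4/25))^{1/2}\le2/5$, which proves the claim.

*Proof of (i).* In $F_{2\nu}$, replace the denominator $(1-\tau z)^{2\nu}$ by $(1-\tau_1z)^\nu(1-\tau_2z)^\nu$, where $0<\tau_1<\tau_2<\tau$. By (10), (11) and continuity, for $\tau_1$ close enough to $\tau$ the resulting function $\tilde F$ satisfies
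$$\|\tilde F\|_{H_2}^2\ge\frac{g^{4\nu-2}}{9\sqrt{2\nu}},\qquad\sup_{|z|=\sqrt s}|\tilde F|\le\frac2{1-\tau}.$$
Partial fractions give $\tilde F=V_1-V_2$, where $V_j=zQ_j(z)/(1-\tau_jz)^\nu$ and $\deg Q_j<\nu$.

Each $V_j$ has a realization of order $\nu$ with spectral radius $\tau_j<\tau$. By (3), a change of basis and a rescaling give $\|A_i\|\le\tau$ and $\|C\|\le1$. Set all other matrices to zero and pad to order $n$. Now take
$$U_j=\frac{1-\tau}{80\sqrt N}\,V_j,$$
absorbing the scalar into $K_i$. For $N\ge N_0$ both realizations lie in $\Theta_{n,\nu}(L_0)$. They satisfy (18), and $\|U_1-U_2\|_{H_2}^2\ge c\,g^{4\nu}/(\sqrt\nu N)$.

*Proof of (ii).* Put $x=\ln N/\ln(1/(s\tau^2))\le\nu$ and $k=\max\{1,\lceil x\rceil\}\le\nu$. Take $U_1=L_0\tau^kz^k$ and $U_2=0$. A shift of order $k$, multiplied by $\tau$, realizes $U_1$ in $\Theta_{n,\nu}(L_0)$. Condition (18) holds because $(s\tau^2)^k\le1/N$ and $L_0\le1/40$. Finally,
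$$\|U_1-U_2\|_{H_2}^2=L_0^2\tau^{2k}\ge L_0^2\tau^{2x+2}=L_0^2\tau^2N^{-\alpha}.\qquad∎$$
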